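# SHARP RATES OF REDUCTION TO STATE-INDEPENDENT COSTS FOR NONAUTONOMOUS OPTIMAL CONTROL PROBLEMS WITH PERIODIC COST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems whose costs are periodic in the state, satisfy uniform controllability and growth bounds, and depend on time in an arbitrary way. We determine how accurately such a problem can be replaced by a control problem with state-independent costs, simultaneously for all 1-Lipschitz terminal costs and all subintervals of a horizon of length $N$. In dimension one the worst-case error is of order $1$ in continuous time and of order $\log N$ in discrete time. In every dimension $n\ge2$ it is of order $\sqrt N$ in both settings. As an application we treat convex Hamilton–Jacobi equations of power growth which are periodic in space and arbitrary in time. The optimal rate of approximation by spatially homogeneous convex equations, uniformly over 1-Lipschitz data, is $\varepsilon$ if $n=1$ and $\sqrt\varepsilon$ if $n\ge2$.

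*2020 Mathematics Subject Classification.* 49J99, 49L20, 35B27.

*Key words and phrases.* Infinite horizon, nonautonomous problem, periodic cost, homogenization, optimal rate.

## 1. Introduction

A basic step in infinite horizon optimal control is the reduction to finite cost: the minimal cost stays bounded once a suitable multiple of the length of the horizon is subtracted [9]. Leizarowitz and Zaslavski [10] carried out this reduction for costs which are periodic in the state, a class which contains the Frenkel–Kontorova models of crystals [2]. They also treated sequences of periodic costs subject only to uniform bounds, with no periodicity, stationarity or regularity in time. Such sequences are the subject of this paper.

Consider the minimization of
$$\sum_{i=s}^{t-1}v_i(z_i,z_{i+1})+g(z_t)$$
over sequences in $R^n$ with a given initial point. If $g=0$, only the position modulo $\mathbf Z^n$ matters, and up to a bounded error the costs $v_i$ can be replaced by constants. If $g$ is a general Lipschitz function, the total displacement matters too. The natural substitute for $v_i(x,y)$ is then a state-independent cost $\ell_i(y-x)$. We call such a substitute a *homogeneous model*, and we ask how accurate a model can be.

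For autonomous problems in continuous time there is a model whose error is bounded independently of the horizon. This was proved by Burago [3] for periodic metrics and by Tran and Yu [16] for convex Hamilton–Jacobi equations. It gives the optimal rate $O(\varepsilon)$ in the homogenization theorem of [11]. The closest earlier work is that of Nguyen-Tien [12], who obtained the same rate for equations which are periodic in time as well. These proofs move pieces of trajectories in time, which cannot be done under a general time dependence. A qualitative theorem for fronts with stationary random time dependence is proved in [8]. The different problem of a slow space variable is studied in [6].

We answer the question for arbitrary time dependence, under the bounds (2.1)–(2.3) or (4.1)–(4.3) below. The error is measured uniformly over all 1-Lipschitz terminal costs and all subintervals of $[0,N]$. For the best model, in the worst case, it has the following exact order.

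| | $n=1$ | $n\ge2$ |
|---|---|---|
| continuous time | $1$ | $\sqrt N$ |
| discrete time | $\log N$ | $\sqrt N$ |

Thus the bounded error of [3, 12, 16] survives arbitrary time dependence in only one of the four cases. For $n\ge2$ it fails even for a smooth integrand which is quadratic in the velocity. Each upper bound is achieved by a single model on the infinite horizon. Each lower bound holds for a single problem, even if the model may depend on $N$. The lower bounds concern models which are themselves control problems, and so have convex Hamiltonians. We make no claim about approximation by nonconvex Hamilton–Jacobi equations.

Section 2 reduces the question to the approximation of a sequence of functions with almost convex increments by a sequence with convex increments, and derives the bound $\sqrt N$. Section 3 establishes the logarithmic law. Its lower bound adapts an argument of Schmidt [14] from the theory of irregularities of distribution. Section 4 deals with continuous time and proves the bounded error on the line. Section 5 shows that $\sqrt N$ cannot be improved when $n\ge2$. Section 6 contains the application to homogenization.

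## 2. Discrete time nonautonomous problems and homogeneous models

Put $Q=[-1,1]^n$ and
$$|x|=\sum_{j=1}^n|x_j|=\max_{p\in Q}p\cdot x .$$
Let $\mathcal G$ be the set of functions $g:R^n\to R^1$ with $|g(x)-g(y)|\le|x-y|$. It contains $g_p(x)=p\cdot x$ for $p\in Q$. We write $\|\cdot\|$ for the supremum norm of a function and for the total variation of a measure.

Let $a\ge1$, and let $v_i:R^n\times R^n\to R^1\cup\{\infty\}$, $i=0,1,\dots$, satisfy
$$v_i(x+m,y+m)=v_i(x,y)\quad\text{for } m\in\mathbf Z^n,\tag{2.1}$$
$$v_i(x,y)\le a\quad\text{if } y-x\in[0,1]^n,\tag{2.2}$$
$$v_i(x,y)\ge|y-x|-a.\tag{2.3}$$
This is the setting of [10, Section 4], with the lower bound strengthened to linear growth so that the values below are finite. The letter $C$ denotes constants which depend only on $n$ and $a$.

For integers $0\le s\le t$ and $g\in\mathcal G$ set
$$S_{s,t}g(x)=\inf\Big\{\sum_{i=s}^{t-1}v_i(z_i,z_{i+1})+g(z_t):\ z_s=x\Big\}.$$
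A *homogeneous model* is any sequence $\ell_i:R^n\to R^1\cup\{\infty\}$. Its values $\bar S_{s,t}g$ are defined in the same way, with $\ell_i(y-x)$ in place of $v_i(x,y)$. We use two errors:
$$\mathcal E(N)=\sup\{\|S_{s,t}g-\bar S_{s,t}g\|:\ 0\le s\le t\le N,\ g\in\mathcal G\},$$
$$\mathcal E_0(N)=\sup\{|S_{s,N}g_p(0)-\bar S_{s,N}g_p(0)|:\ 0\le s\le N,\ p\in Q\}.$$
Clearly $\mathcal E_0\le\mathcal E$. The upper bounds will be proved for $\mathcal E$, and the lower bounds $\log N$ and $\sqrt N$ for $\mathcal E_0$.

For $h\in C(Q)$ put $h^*(\xi)=\max_{p\in Q}[-p\cdot\xi-h(p)]$. A model is *regular* if $\ell_i=h_i^*$, where the $h_i\in C(Q)$ are convex and $\|h_i\|\le C$. Such a model satisfies (2.1)–(2.3) with another constant.

**Theorem 2.1.** *If (2.1)–(2.3) hold, then there is a regular model with $\mathcal E(N)\le C\sqrt N$ for all $N\ge1$.*

The proof rests on three lemmas, which are used throughout the paper. For $p\in Q$ define the *gain* of a path $z=\{z_i\}_{i=s}^t$ by
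$$\Gamma_p(z)=-\sum_{i=s}^{t-1}v_i(z_i,z_{i+1})-p\cdot(z_t-z_s).$$
Let $\Lambda_{s,t}(p)$ be the supremum of the gains of all paths on $[s,t]$. A step with displacement in $[0,1]^n$ is called *short*. Put $b=2a+n$.

**Lemma 2.1.** *The function $\Lambda_{s,t}$ is convex and continuous on $Q$, and $\|\Lambda_{s,t}\|\le b(t-s)$. For $r\le s\le t$,*
$$0\le\Lambda_{r,s}+\Lambda_{s,t}-\Lambda_{r,t}\le b,\qquad 0\le S_{s,t}g_p(0)+\Lambda_{s,t}(p)\le b.\tag{2.4}$$

*Proof.* Every step has gain at most $a$, and a short step has gain at least $-a-n$. This gives the bound on the norm. A finite supremum of affine functions on a cube is convex and continuous [13, Theorem 10.2].

A path can be made to start at any given point: replace its first step by a short one and translate the rest by an integer vector. The gain drops by at most $b$. This proves the upper bounds in (2.4). The lower bounds follow from the definitions. □

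For $h\in C(Q)$ and $g\in\mathcal G$ define the Hopf–Lax operator
$$U[h]g(x)=\inf_\xi\,[h^*(\xi)+g(x+\xi)].$$
It maps $\mathcal G$ into itself, and
$$U[0]g=g,\qquad \|U[h]g-U[\tilde h]g\|\le\|h-\tilde h\|.$$
If $h$ and $\tilde h$ are convex, then $U[h]U[\tilde h]=U[h+\tilde h]$ by [13, Theorem 16.4].

The next lemma bounds a duality gap, in the spirit of [1]. As in [3, 16], we cut paths into a bounded number of pieces, but every piece keeps its place in time. We use the theorem of Stromquist and Woodall [15]: *given $k$ finite nonatomic measures on a compact interval and $\lambda\in[0,1]$, some union of at most $k$ intervals carries the fraction $\lambda$ of each measure.* It was used to merge solutions of combinatorial problems in [5].

**Lemma 2.2.** *For all $s\le t$ and $g\in\mathcal G$ we have $0\le S_{s,t}g-U[\Lambda_{s,t}]g\le C$.*

*Proof.* Let $s<t$, and let $\mathcal A\subset R^{1+n}$ be the set of pairs $(c,d)$ formed by the cost and the displacement of a path of finite cost on $[s,t]$. Every such pair satisfies $c\ge\Lambda_{s,t}^*(d)$, which gives the first inequality.

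Since $Q$ is compact, the minimax theorem yields
$$\Lambda^*_{s,t}(\xi)=\max_{p\in Q}\inf_{(c,d)\in\operatorname{conv}\mathcal A}[c+p\cdot(d-\xi)]=\inf_{(c,d)\in\operatorname{conv}\mathcal A}[c+|d-\xi|].$$
It therefore suffices, given $(c,d)\in\operatorname{conv}\mathcal A$ and $x\in R^n$, to find a path from $x$ whose pair $(c',d')$ satisfies
$$c'+|d'-d|\le c+C.\tag{2.5}$$

By Carathéodory's theorem, $(c,d)$ is a convex combination, with weights $\lambda_k$, of the pairs of $n+2$ paths $z^k$. For $\tau\in[i,i+1)$ let $w^k(\tau)\in R^{1+n}$ be the cost and displacement of step $i$ of $z^k$.

Apply the theorem of [15] repeatedly to the positive and negative parts of the coordinates of all the $w^k$, each time restricted to the set not yet assigned. We obtain a partition of $[s,t]$ into sets $E_k$, made of at most $C$ intervals in all, such that
$$\int_{E_k}w^k=\lambda_k\int_s^tw^k .$$
Put $w=w^k$ on $E_k$ and $(c_i,d_i)=\int_i^{i+1}w$. Then $\sum_i(c_i,d_i)=(c,d)$, and $|d_i|-c_i\le a$ by (2.3).

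Call $i$ *exceptional* if $[i,i+1]$ contains an endpoint of one of the intervals. There are at most $C$ such indices, and $s$ is one of them. For any other $i$, the interval $[i,i+1]$ lies in one set $E_k$, and we call $k$ the label of $i$. Consecutive nonexceptional indices have the same label.

Start from $x$. At a nonexceptional index with label $k$, follow an integer translate of $z^k$. At an exceptional index $i$ make a short step. If $i+1$ has a label $k$, choose this step to end in $z^k_{i+1}+\mathbf Z^n$.

The nonexceptional steps have exactly the pairs $(c_i,d_i)$. An exceptional step has a pair $(c_i',d_i')$ with $c_i'+|d_i'|\le a+n$, so that $c_i'+|d_i'-d_i|\le c_i+b$. Summation gives (2.5). □

**Lemma 2.3.** (1) *Let $h_i\in C(Q)$ be convex, and let $\|\Lambda_{0,t}-\sum_{i<t}h_i\|\le D$ for $t\le N$. Then the model $\ell_i=h_i^*$ has $\mathcal E(N)\le2D+C$.*

(2) *For any model with $\mathcal E_0(N)<\infty$ there are convex functions $h_i:Q\to R^1$ such that*
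$$\Big\|\Lambda_{s,t}-\sum_{i=s}^{t-1}h_i\Big\|\le2\mathcal E_0(N)+C,\qquad0\le s\le t\le N.\tag{2.6}$$

*Proof.* In (1) we have $\bar S_{s,t}=U[\sum_{i=s}^{t-1}h_i]$, and the sum is within $2D+b$ of $\Lambda_{s,t}$. Lemma 2.2 gives the assertion.

In (2) put $h_i(p)=\sup_\xi[-p\cdot\xi-\ell_i(\xi)]$. Since $\mathcal E_0(N)<\infty$, these functions are finite on $Q$ for $i<N$, and
$$\bar S_{s,N}g_p(0)=-\sum_{i=s}^{N-1}h_i(p).$$
Subtract the identities for $s$ and $t$ and use (2.4). □

*Proof of Theorem 2.1.* For $k^2\le i<(k+1)^2$ put
$$h_i=(2k+1)^{-1}\Lambda_{k^2,(k+1)^2}.$$
Then $\|h_i\|\le b$. By (2.4), the difference $\Lambda_{0,t}-\sum_{i<t}h_i$ has norm at most $bk$ when $t=k^2$. It changes by at most $C$ at each step, so its norm is at most $C\sqrt t$ for all $t$. Apply Lemma 2.3. □

## 3. One-dimensional discrete time problems

In this section $n=1$.

**Theorem 3.1.** *If (2.1)–(2.3) hold, then there is a regular model with $\mathcal E(N)\le C\log(N+1)$ for all $N\ge1$.*

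**Theorem 3.2.** *There are lower semicontinuous functions $v_i$ satisfying (2.1)–(2.3) with $a=5$, and constants $c,N_0>0$, such that every homogeneous model has $\mathcal E_0(N)\ge c\log N$ for all $N\ge N_0$.*

We begin with the dual form of the approximation problem. Let $P$ be a compact interval and $F=(F_0,\dots,F_N)\in C(P)^{N+1}$. Denote by $\delta(F)$ the infimum of $\max_t\|F_t-G_t\|$ over all $G\in C(P)^{N+1}$ whose increments $G_{t+1}-G_t$ are convex.

Let $\mathcal P$ be the set of continuous functions $\phi\ge0$ on $R^1$ which vanish outside $P$ and for which $\phi''$ is a finite measure. Integration by parts and uniform approximation show that $\int h\,d\phi''\ge0$ for $\phi\in\mathcal P$ and convex $h\in C(P)$.

**Lemma 3.1.** *There are $\phi_t\in\mathcal P$, with $\phi_{-1}=\phi_N=0$, such that*
$$\sum_{t=0}^N\|\phi_t''-\phi_{t-1}''\|\le1,\qquad\delta(F)=-\sum_{t=0}^{N-1}\int(F_{t+1}-F_t)\,d\phi_t''.\tag{3.1}$$

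*Proof.* The admissible $G$ form a convex cone. By the Hahn–Banach theorem there are measures $\mu_t$ on $P$, with $\sum\|\mu_t\|\le1$, such that the functional $\sum\int G_t\,d\mu_t$ is nonnegative on the cone and equals $-\delta(F)$ at $F$.

Put $\nu_t=\sum_{r>t}\mu_r$. The cone contains all sequences which do not depend on $t$, so $\nu_{-1}=0$. It contains $(0,\dots,0,h,\dots,h)$ for convex $h$. Hence $\nu_t$ is nonnegative on convex functions and vanishes on affine ones. It follows that
$$\phi_t(q)=\int(p-q)_+\,d\nu_t(p)$$
belongs to $\mathcal P$, and $\phi_t''=\nu_t$. Summation by parts gives (3.1). □

**Lemma 3.2.** *Let $N=2^k$, and let $F_t-F_s$ be within $b$ of a continuous convex function whenever $s<t$. Then $\delta(F)\le b(6k+2)$.*

*Proof.* Take $\phi_t$ from Lemma 3.1. For a dyadic block $I\subset\{0,\dots,N-1\}$ put
$$\phi_I=\min_{t\in I}\phi_t,\qquad m_I=\sum_{t-1,\,t\in I}|\phi_t''-\phi_{t-1}''|.$$
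For $r,t\in I$ we have $(\phi_t-\phi_r)''\le m_I$. A minimum of concave functions is concave, so $(\phi_I-\phi_r)''\le m_I$. The measure on the left has total mass zero. Therefore
$$\|(\phi_I-\phi_r)''\|\le2\|m_I\|,\qquad r\in I.\tag{3.2}$$

If $I$ has the parent $\hat I$, put $\psi_I=\phi_I-\phi_{\hat I}\in\mathcal P$. By (3.2),
$$\|\psi_I''\|\le2\|m_I\|+2\|m_{\hat I}\|,$$
and these bounds add up to at most $6$ over each generation.

For the largest block put $\psi_I=\phi_I$. Each $\phi_t''$ is bounded above by $\sum_r|\phi_r''-\phi_{r-1}''|$, so the same argument gives $\|\psi_I''\|\le2$.

Since $\phi_t=\sum_{I\ni t}\psi_I$, formula (3.1) becomes
$$\delta(F)=-\sum_I\int(F_{\max I+1}-F_{\min I})\,d\psi_I''\le b\sum_I\|\psi_I''\|\le b(6k+2).\qquad\square$$

*Proof of Theorem 3.1.* Divide the time axis into consecutive blocks of lengths $2^{2^k}$, $k=0,1,\dots$. If block $k$ starts at $s$, apply Lemma 3.2 to $F_t=\Lambda_{s,s+t}$ on $P=Q$. We get convex $h_i\in C(Q)$ whose partial sums over the block are within $C2^k$ of $F_t$.

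Replace the $h_i$ by their averages over consecutive groups of $2^k$ indices. By Lemma 2.1 the new functions satisfy $\|h_i\|\le C$, and their partial sums are still within $C2^k$ of $F_t$.

For $t$ in block $k$, (2.4) now gives
$$\Big\|\Lambda_{0,t}-\sum_{i<t}h_i\Big\|\le C\sum_{l\le k}2^l .$$
If $k\ge1$, then $t\ge2^{2^{k-1}}$, so the right side is at most $C\log t$. Lemma 2.3 completes the proof. □

We turn to the lower bound. Let $f$ be the even, 4-periodic function which equals $1$ on $[0,1/3]$, equals $0$ on $[2/3,2]$, and is affine on $[1/3,2/3]$. Let $\kappa$ be the convex piecewise affine function which vanishes on $[-1/3,1/3]$ and whose derivative jumps by $6$ at the points of $4\mathbf Z\pm1/3$ and nowhere else. Then:

- $\kappa+\lambda f$ is convex for $0\le\lambda\le2$;
- on each interval $(r-1/3,r+1/3)$, $r\in\mathbf Z$, the function $f$ is constant and $\kappa$ is affine.

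Fix $J\ge1$. For integers $0\le t<3^J$ and $p\in Q$ put
$$F_t(p)=\sum_{j=1}^J\Big[t3^{-j}f(4^jp)+\lfloor t3^{-j}\rfloor\,\kappa(4^jp)\Big].$$
Let $Y_j$ be the set of sums $\sum_{l=1}^j\epsilon_l4^{-l}$ with $\epsilon_l\in\{-1,0,1\}$, and let $Y_0=\{0\}$. For $q\in Y_J$, every number $4^jq$ is at distance less than $1/3$ from an integer.

**Lemma 3.3.** (1) *If $s\le t$ and $\Phi=F_t-F_s$, then*
$$\Phi(p)\ge\Phi(q)+\Phi'(q)(p-q)-3/2,\qquad p\in Q,\ q\in Y_J.\tag{3.3}$$

(2) *If the functions $G_t$, $0\le t<3^J$, have convex increments, then $|G_t(p)-F_t(p)|\ge J/12$ for some $t$ and some $p\in Y_J$.*

*Proof.* The $j$-th term of $\Phi$ is $(\lambda_jf+n_j\kappa)(4^jp)$, where $\lambda_j=(t-s)3^{-j}$ and $n_j$ is a nonnegative integer with $\lambda_j<n_j+1$. If $n_j\ge1$, the term is convex and lies above its tangent at $q$. If $n_j=0$, the tangent is horizontal, and the term falls below it by at most $\lambda_j<1$. The numbers $\lambda_j$ which are smaller than $1$ add up to at most $3/2$. This proves (1).

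For (2) we use an induction on mean oscillations, following the idea of [14]. Put $R_t=G_t-F_t$ and
$$\omega(I,p)=\max_{t\in I}R_t(p)-\min_{t\in I}R_t(p).$$
Let $\mathcal I_J$ consist of the single block $\{0,\dots,3^J-1\}$. Let $\mathcal I_{j-1}$ consist of the first thirds $I_1$ and the last thirds $I_2$ of the blocks $I\in\mathcal I_j$.

Fix $I\in\mathcal I_j$ and $y\in Y_{j-1}$. Write $y^\pm=y\pm4^{-j}$ and
$$\nabla h=\tfrac12h(y^-)+\tfrac12h(y^+)-h(y).$$
Consider the $l$-th term of $F_t$ for $t\in I$.

- If $l<j$, the term is affine on $[y^-,y^+]$.
- If $l\ge j$, the coefficient $\lfloor t3^{-l}\rfloor$ is constant on $I$. Moreover, $\nabla f(4^l\cdot)$ equals $-1$ for $l=j$ and $0$ for $l>j$.

Hence $\nabla F_t+t3^{-j}$ is constant on $I$. Since $\nabla G_t$ is nondecreasing in $t$,
$$\nabla R_{t_2}-\nabla R_{t_1}\ge1/3\qquad\text{for } t_1\in I_1,\ t_2\in I_2.$$
Let $t_1$ minimize $R_t(y)$ on $I_1$, and let $t_2$ maximize it on $I_2$. We obtain
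$$\tfrac12\omega(I,y^-)+\tfrac12\omega(I,y^+)\ge\max_{I_2}R_t(y)-\min_{I_1}R_t(y)+\tfrac13 .$$
Also $\omega(I,y)\ge\max_{I_1}R_t(y)-\min_{I_2}R_t(y)$. Half the sum of these inequalities reads
$$\tfrac14\omega(I,y^-)+\tfrac12\omega(I,y)+\tfrac14\omega(I,y^+)\ge\tfrac12\omega(I_1,y)+\tfrac12\omega(I_2,y)+\tfrac16.\tag{3.4}$$

Let $\omega_j$ be the mean of $\omega(I,y)$ when $I$ is uniform in $\mathcal I_j$ and, independently, $y\in Y_j$ has independent digits $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. By (3.4), $\omega_j\ge\omega_{j-1}+1/6$. Thus $\omega_J\ge J/6$, which implies (2). □

*Proof of Theorem 3.2.* We first realize $F$ by a control problem. There is an integer $M\le C16^J$ which bounds $|F_{t+1}-F_t|$ on $Q$ and $|F_{t+1}'-F_t'|$ on $Y_J$. Interpolate linearly in time, that is, put
$$F_\tau=\int_0^1F_{\lfloor\tau+\theta\rfloor}\,d\theta .$$
This formula shows that (3.3) remains valid for real times. For integers $0\le i\le(3^J-1)M$ put $\hat F_i=F_{i/M}$, and let $\Phi_i=\hat F_{i+1}-\hat F_i$.

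With each $q\in Y_J$ associate the *track* $z^q_i=q-\lfloor\hat F_i'(q)\rfloor$. Different tracks are distinct modulo $1$. Define
$$v_i(z_i^q+m,\,z_{i+1}^q+m)=q\Phi_i'(q)-\Phi_i(q),\qquad q\in Y_J,\ m\in\mathbf Z,$$
and $v_i(x,y)=|y-x|+4$ at all other pairs. A step along a track has length at most $1$ and cost in $[-2,2]$. So the $v_i$ are lower semicontinuous and satisfy (2.1)–(2.3) with $a=5$.

Suppose that a path follows track $q$ on $[s,t]$, and let $\Phi=\hat F_t-\hat F_s$. Its gain is within $1$ of $\Phi(q)+\Phi'(q)(p-q)$. It is therefore at most $\Phi(p)+5/2$, and at least $\Phi(p)-1$ when $p=q$.

Any other step has gain at most $-4\le\Phi_i(p)-3$. Every path consists of runs along tracks, separated by such steps. Consequently
$$|\Lambda_{0,i}(p)-\hat F_i(p)|\le5/2,\qquad p\in Y_J.\tag{3.5}$$

Now concatenate these finite sequences of costs for $J=1,2,\dots$. The first $J$ of them have total length at most $C48^J$. Thus for large $N$ the interval $[0,N]$ contains the $J$-th sequence for some $J\ge c'\log N$, where $c'>0$ is absolute.

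Given a model with $\mathcal E_0(N)<\infty$, let $G_t$ be the sum of the functions $h_i$ of (2.6) over the first $tM$ steps of that sequence. By (3.5), $|G_t-F_t|\le2\mathcal E_0(N)+C$ on $Y_J$. Lemma 3.3 gives $\mathcal E_0(N)\ge J/24-C$, and the theorem follows. □

## 4. Variational problems with nonautonomous periodic integrands

Let $L:R^n\times[0,\infty)\times R^n\to R^1\cup\{\infty\}$ be a Borel function such that
$$L(x+m,t,\xi)=L(x,t,\xi)\quad\text{for } m\in\mathbf Z^n,\tag{4.1}$$
$$L(x,t,\xi)\le a\quad\text{if } \xi\in[0,1]^n,\tag{4.2}$$
$$L(x,t,\xi)\ge|\xi|-a.\tag{4.3}$$
Neither convexity nor continuity is assumed. For real $0\le s\le t$ set
$$S_{s,t}g(x)=\inf\Big\{\int_s^tL(z(\tau),\tau,z'(\tau))\,d\tau+g(z(t)):\ z(s)=x\Big\},$$
where $z$ runs over absolutely continuous trajectories.

A homogeneous model is now a Borel integrand $\bar L(t,\xi)$ which is bounded below. The errors $\mathcal E(T)$ and $\mathcal E_0(T)$ are defined as before, with real times. The model is *regular* if $\bar L(t,\cdot)=h_{\lfloor t\rfloor}^*$ with convex $h_i\in C(Q)$ and $\|h_i\|\le C$. In that case Jensen's inequality gives
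$$\bar S_{s,t}=U\Big[\int_s^th_{\lfloor\tau\rfloor}\,d\tau\Big].\tag{4.4}$$

**Theorem 4.1.** *Let (4.1)–(4.3) hold. Then there is a regular model such that, for all $T\ge1$,*
$$\mathcal E(T)\le C\quad\text{if } n=1,\qquad\qquad\mathcal E(T)\le C\sqrt T\quad\text{if } n\ge2.$$

Four lemmas precede the proof. As in [10], let $v_i(x,y)$ be the infimum of the integral of $L$ over trajectories on $[i,i+1]$ which join $x$ to $y$. These functions satisfy (2.1)–(2.3), and the two definitions of $S_{s,t}$ agree at integer times. The corresponding $\Lambda_{s,t}(p)$ is the supremum over trajectories of the gain $-\int_s^tL-p\cdot(z(t)-z(s))$.

**Lemma 4.1.** (1) *The error $\mathcal E(T)$ of a regular model exceeds the error $\mathcal E(\lfloor T\rfloor)$ of the discrete model $\{h_i^*\}$ by at most $C$.*

(2) *For any model with $\mathcal E_0(T)<\infty$ there are convex $h_i$ which satisfy (2.6) with $N=\lfloor T\rfloor$ and with $\mathcal E_0(T)$ on the right side.*

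*Proof.* By (4.2) and (4.3),
$$\|S_{s,t}g-g\|\le a\qquad\text{if } g\in\mathcal G,\ t-s\le1.\tag{4.5}$$
Together with (4.4), this settles (1) for intervals of length at most $1$.

For longer intervals write $S_{s,t}=S_{s,s'}S_{s',t'}S_{t',t}$, where $s'=\lceil s\rceil$ and $t'=\lfloor t\rfloor$. All three operators are nonexpansive in the supremum norm. Remove $S_{t',t}$ by (4.5) and replace $S_{s',t'}g$ by $\bar S_{s',t'}g\in\mathcal G$. Then remove $S_{s,s'}$ by (4.5). Finally, $\|\bar S_{s',t'}g-\bar S_{s,t}g\|\le C$ by (4.4).

For (2), let $h_i(p)$ be the supremum of the gain of the model on $[i,i+1]$. For integers $s\le t\le N$,
$$\bar S_{t,T}g_p(0)-\bar S_{s,T}g_p(0)=\sum_{i=s}^{t-1}h_i(p).\tag{4.6}$$
The assertion follows from (4.5), (4.6) and (2.4). □

Continuous trajectories on a line cannot pass each other without meeting. The next lemma uses this through the crossing argument of Aubry–Mather theory [2].

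**Lemma 4.2.** *If $n=1$ and $r\le s\le t$ are integers, then $\Lambda_{r,s}+\Lambda_{s,t}-\Lambda_{r,t}$ is 4-Lipschitz on $Q$.*

*Proof.* It suffices to bound the derivative at an interior point $p$ where all three functions are differentiable. The gain of a trajectory on $[r,s]$ is an affine minorant of $\Lambda_{r,s}$, and its slope is minus the displacement. Hence the displacements of $\eta$-optimal trajectories at $p$ tend to $-\Lambda_{r,s}'(p)$ as $\eta\to0$. The same holds on $[s,t]$ and on $[r,t]$.

Let $z$ be $\eta$-optimal on $[r,t]$ and $y$ be $\eta$-optimal on $[r,s]$. Suppose that their displacements over $[r,s]$ differ by at least $2$. Then $z-y$ takes two consecutive integer values at some times $t_1<t_2$.

Exchange the pieces of $y$ and $z$ on $[t_1,t_2]$, using integer translations to keep both trajectories continuous. The sum of the gains is unchanged, so both new trajectories are $2\eta$-optimal. But the displacement of $y$ has changed by $\pm1$, which is impossible for small $\eta$.

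The same argument applies on $[s,t]$. Letting $\eta\to0$ gives $|\Lambda_{r,s}'+\Lambda_{s,t}'-\Lambda_{r,t}'|\le4$ at $p$. □

In the next two lemmas, second derivatives on an interval are taken in its interior, and $\operatorname{co}u$ denotes the convex envelope of $u$ on that interval. The first lemma derives a contraction property from order preservation, as in [4].

**Lemma 4.3.** *Let $u$ and $w$ be Lipschitz functions on a compact interval whose second derivatives are finite measures. Then*
$$\|(\operatorname{co}u-\operatorname{co}w)''\|\le\|(u-w)''\|.$$

*Proof.* Let $k$ be convex and Lipschitz, and put $d=\operatorname{co}(u+k)-\operatorname{co}u$. Then $d\ge k$, with equality on the set $\{\operatorname{co}u=u\}$, which contains both endpoints. Off this set $\operatorname{co}u$ is locally affine, so $d$ is locally convex there.

Thus $d$ has a local supporting line at every interior point, and hence is convex. Comparison of the slopes of $d$ and $k$ at the endpoints gives $\|d''\|\le\|k''\|$.

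By the Jordan decomposition, $u+k_1=w+k_2$ with convex $k_1,k_2$ such that $\|k_1''\|+\|k_2''\|=\|(u-w)''\|$. Apply the preceding estimate to both sides. □

**Lemma 4.4.** *Let $F_0,\dots,F_N$ be convex Lipschitz functions on a compact interval $P\subset[-1,1]$. Suppose that for $s<t$ the difference $F_t-F_s$ is the sum of a convex function and a 4-Lipschitz function. Then $\delta(F)$ is bounded by an absolute constant.*

*Proof.* Put $\sigma_t=(F_{t+1}-F_t)''$, and take $\phi_t$ from Lemma 3.1. Integration by parts gives $\delta(F)=-\sum_t\int\phi_t\,d\sigma_t$. All sequences of test functions and coefficients below vanish at $t=-1$ and $t=N$.

*Step 1: products.* By assumption, $\sum_{i=s}^{t-1}\sigma_i(K)\ge-8$ for every interval $K\subset P$. Let $\beta_t\ge0$ be numbers, and let $w\ge0$ be bounded and monotone on $K$. Decomposing $\beta$ and $w$ into indicators of their level sets, we obtain
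$$\sum_t\beta_t\int_Kw\,d\sigma_t\ge-4\|w\|\sum_t|\beta_t-\beta_{t-1}|.\tag{4.7}$$

*Step 2: convex test functions.* Let $\psi_t\ge0$ be convex and Lipschitz on the closure of $K$, and put $e_t=\psi_t-\psi_{t-1}$. We claim that
$$\sum_t\int_K\psi_t\,d\sigma_t\ge-C\sum_t\big(\|e_t\|+|K|\,\|e_t''\|\big),\tag{4.8}$$
where the norms are taken on $K$. Write
$$\psi_t(p)=\min\psi_t+\int(p-q)_+\,d\alpha_t(q)+\int(q-p)_+\,d\tilde\alpha_t(q).$$
Here $\alpha_t\ge0$ is the derivative of $(\psi_t')_+$, extended by zero to the left of $K$. The measure $\tilde\alpha_t\ge0$ is defined symmetrically.

The interval $K$ splits into three consecutive, possibly empty, parts, on which none, one, and both of $\psi_t'$, $\psi_{t-1}'$ are positive. The function $(\psi_t')_+-(\psi_{t-1}')_+$ vanishes on the first part. On the second it is monotone and bounded by $\|e_t'\|$. On the third it equals $e_t'$. Therefore
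$$\|\alpha_t-\alpha_{t-1}\|\le\|e_t''\|+3\|e_t'\|\le4\|e_t''\|+6\|e_t\|/|K|,$$
and likewise for $\tilde\alpha_t$.

Apply (4.7) first with $w=1$ and $\beta_t=\min\psi_t$. Then apply it with $w(p)=(p-q)_+$, taking for $\beta_t$ the density at $q$ of $\alpha_t$ with respect to $\sum_r\alpha_r$, and integrate in $q$. Treat $\tilde\alpha_t$ in the same way. The three estimates add up to (4.8).

*Step 3: decomposition into convex pieces.* For $j\ge0$ partition $P$ into $4^j$ equal intervals, which form generation $j$. Put $r_t^0=\phi_t$. On the closure of each interval of generation $j\ge1$ put
$$\psi_t^j=\operatorname{co}r_t^{j-1},\qquad r_t^j=r_t^{j-1}-\psi_t^j .$$
These functions are nonnegative, and $r_t^j$ vanishes at the endpoints of the intervals of generation $j$.

Let $V_j$ be the sum of $\|(r_t^j-r_{t-1}^j)''\|$ over all $t$ and all intervals of generation $j$. Then $V_0\le1$. By Lemma 4.3 the corresponding sum for $\psi^j$ is at most $V_{j-1}$. Hence $V_j\le2V_{j-1}$, and so $V_j\le2^j$.

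A function $u$ which vanishes at the endpoints of an interval $K$ satisfies $\|u\|\le|K|\,\|u''\|$. It follows that $\|r_t^j\|\le2\cdot4^{-j}V_j\to0$. Thus $\phi_t=\sum_{j\ge1}\psi_t^j$, with uniform convergence.

Convex envelopes are nonexpansive in the supremum norm. Applying the same inequality on parent intervals, we see that the sum of $\|\psi_t^j-\psi_{t-1}^j\|$ over all $t$ and all intervals of generation $j$ is at most $C4^{-j}V_{j-1}$. Now (4.8) gives
$$\sum_t\int\psi_t^j\,d\sigma_t\ge-C4^{-j}V_{j-1}\ge-C2^{-j}.$$
Summation over $j$ completes the proof. □

*Proof of Theorem 4.1.* For $n\ge2$ combine Theorem 2.1 and Lemma 4.1.

Let $n=1$. By Lemma 4.2, we may apply Lemma 4.4 to $F_t=\Lambda_{0,t}$, $t\le N$, on the interval $[-1+1/N,1-1/N]$. We obtain convex functions $h_i^N$ on this interval such that
$$\Big|\Lambda_{0,t}-\sum_{i<t}h_i^N\Big|\le C,\qquad t\le N.$$
In particular $|h_i^N|\le C$.

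Along a diagonal subsequence, each $h_i^N$ converges locally uniformly on $(-1,1)$ to a bounded convex function $h_i$, which extends continuously to $Q$. Then $\|\Lambda_{0,t}-\sum_{i<t}h_i\|\le C$ for all $t$. Lemmas 2.3 and 4.1 finish the proof. □

*Remark 4.1.* For $n=1$ the error cannot in general be made small. If $L=\xi^2+\sin^2\pi x$ and $g=0$, then $S_{0,T}g(0)=0$, while $S_{0,T}g(1/2)\ge S_{0,1}g(1/2)>0$ for $T\ge1$. The value of a homogeneous model with $g=0$ does not depend on $x$.

## 5. The lower bound in higher dimensions

In this section $n\ge2$, and $|\cdot|_2$ is the Euclidean norm.

**Theorem 5.1.** *There is an integrand*
$$L(x,t,\xi)=A\big(|\xi-B(x,t)|_2^2+W(x,t)\big),\tag{5.1}$$
*where $A>0$ and $B,W$ are smooth, periodic in $x$ and bounded together with each of their derivatives, with the following property. For some $c,T_0>0$, every homogeneous model satisfies*
$$\mathcal E_0(T)\ge c\sqrt T\qquad\text{for all } T\ge T_0.$$
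*The same bound holds at integer times for every discrete model of the associated sequence $\{v_i\}$.*

The example has two separated families of cheap trajectories, a device which goes back to Hedlund [7].

Divide time into consecutive *stages* indexed by $m=2,4,8,\dots$. Stage $m$ consists of $2m$ *phases* of length $m$, which are alternately of type 1 and type 2. Let $\beta$ be a smooth 1-periodic function with mean $1$ which vanishes near the integers. Define $\gamma(0)=0$ and
$$\gamma'(t)=\beta(t)e_1,\qquad B(x,t)=\beta(t)\cos(2\pi x_2)\,e_1\qquad\text{in phases of type 1},$$
$$\gamma'(t)=\beta(t)e_2,\qquad B(x,t)=\beta(t)\cos(2\pi x_1)\,e_2\qquad\text{in phases of type 2}.$$

Put $\tilde\gamma=\frac12(e_1+e_2)-\gamma$. Since $\gamma(i)\in\mathbf Z^n$ for integer $i$, both $\gamma$ and $\tilde\gamma$ are integral curves of $B$. At every time one coordinate of $\gamma-\tilde\gamma$ equals $1/2$ modulo $1$. The integer translates of the two curves will be called *wells*. Different wells are always at distance at least $1/2$.

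With $\chi(x)=\sum_j\sin^2\pi x_j$, put
$$W(x,t)=\chi(x-\gamma(t))\,\chi(x-\tilde\gamma(t)).$$
The integrand (5.1) is nonnegative, vanishes along the wells, and satisfies (4.1)–(4.3) for some $a$.

**Lemma 5.1.** *If $A$ is large enough, then the following holds for every $m$. If $[s,t]$ is a phase of type $j$ in stage $m$, then*
$$m|p_j|\le\Lambda_{s,t}(p)\le m|p_j|+1,\qquad p\in Q.\tag{5.2}$$
*If $[s,t]$ is the whole stage $m$, then*
$$\Lambda_{s,t}\Big(\pm\frac{e_1+e_2}m\Big)\ge2m,\qquad\Lambda_{s,t}\Big(\pm\frac{e_1-e_2}m\Big)\le2.\tag{5.3}$$

*Proof.* The lower bounds are obtained by following $\gamma$ or $\tilde\gamma$.

For the upper bounds take any trajectory $z$ of finite cost. Call an interval $[i,i+1]$ *tame* if $z$ stays within distance $1/8$ of the wells on it, and *wild* otherwise. Put
$$I=\int_i^{i+1}\big(|z'-B|_2^2+W\big)\,d\tau.$$

We claim that $I\ge c_0$ on a wild interval, where $c_0>0$ depends only on $n$ and $\beta$. Indeed, if $I\le1$, then $z$ is $\frac12$-Hölder with a uniform constant. The wells are uniformly Lipschitz. So $z$ is at distance at least $1/16$ from them during a time interval of fixed length, and there $W$ has a fixed positive lower bound.

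Also $|z(i+1)-z(i)|\le C_1(1+I)$, with $C_1$ independent of $A$. Hence the gain on a wild interval is at most $-AI+C_1(1+I)$. Fix $A$ so large that this is at most $-2$ whenever $I\ge c_0$.

On a maximal run $[s',t']$ of tame intervals, $z$ stays near a single well. Its gain there is at most
$$|p\cdot(\gamma(t')-\gamma(s'))|+1/4.$$
The number of runs exceeds the number of wild intervals by at most one. This proves (5.2).

At the integer times of stage $m$, the quantity $\gamma_1-\gamma_2$ stays in an interval of length $m$. So for $p=\pm(e_1-e_2)/m$ each run gains at most $5/4$. This proves (5.3). □

*Proof of Theorem 5.1.* Stage $m$ ends before time $3m^2$. Therefore, if $N=\lfloor T\rfloor\ge12$, the interval $[0,N]$ contains a stage $[s,t]$ with $m\ge\sqrt{N/12}$.

Consider a model, in continuous or discrete time, with $\mathcal E_0(T)<\infty$. By Lemma 4.1 or Lemma 2.3 there are convex functions $h_i$ whose sum over each integer subinterval of $[0,N]$ is within $D=2\mathcal E_0(T)+C$ of the corresponding $\Lambda$. Define the mixed difference
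$$\Delta h=\sum_{\epsilon_1,\epsilon_2=\pm1}\epsilon_1\epsilon_2\,h\Big(\frac{\epsilon_1e_1+\epsilon_2e_2}m\Big).$$
By (5.3), $\Delta\Lambda_{s,t}\ge4m-4$.

Let $h$ be the sum of the $h_i$ over a phase of type 1. By (5.2), as a function of $p_2\in[-1,1]$ it has oscillation at most $2(D+1)$. Being convex, it is $4(D+1)$-Lipschitz in $p_2\in[-1/2,1/2]$. Hence
$$|\Delta h|\le16(D+1)/m.$$
The same holds for phases of type 2. Adding over the $2m$ phases, we get
$$4m-4\le\Delta\Lambda_{s,t}\le4D+32(D+1).$$
Thus $D\ge m/9-1$, and the theorem follows. □

## 6. Homogenization with arbitrary time dependence

Let $H:R^n\times[0,\infty)\times R^n\to R^1$ be continuous, $\mathbf Z^n$-periodic in $x$ and convex in $p$. Assume that for some $r>1$ and $K\ge1$,
$$K^{-1}|p|^r-K\le H(x,t,p)\le K|p|^r+K.\tag{6.1}$$
These are the assumptions of [12] without periodicity in time. The function
$$L(x,t,\xi)=\sup_p\,[-p\cdot\xi-H(x,t,p)]$$
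satisfies (4.1)–(4.3), with $a$ depending only on $n,r,K$.

For $0<\varepsilon\le1$ and $g\in\mathcal G$ consider the problem
$$-u^\varepsilon_t+H\Big(\frac x\varepsilon,\frac t\varepsilon,Du^\varepsilon\Big)=0\ \text{ in } R^n\times(0,1),\qquad u^\varepsilon(\cdot,1)=g.$$
By $u^\varepsilon$ we mean the solution given by the optimal control formula,
$$u^\varepsilon(x,t)=\varepsilon\,(S_{t/\varepsilon,\,1/\varepsilon}\,g^\varepsilon)(x/\varepsilon),\qquad g^\varepsilon(y)=\varepsilon^{-1}g(\varepsilon y).\tag{6.2}$$

**Theorem 6.1.** (1) *There is a bounded function $\bar H:[0,\infty)\times Q\to R^1$, piecewise constant in $t$, convex in $p$, and independent of $\varepsilon$ and $g$, with the following property. The Hopf–Lax solution*
$$\bar u^\varepsilon(\cdot,t)=U\Big[\int_t^1\bar H(\tau/\varepsilon,\cdot)\,d\tau\Big]g$$
*of $-\bar u_t+\bar H(t/\varepsilon,D\bar u)=0$, $\bar u(\cdot,1)=g$, satisfies, for all $g\in\mathcal G$ and $0<\varepsilon\le1$,*
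$$\|u^\varepsilon-\bar u^\varepsilon\|\le C\varepsilon\quad\text{if } n=1,\qquad\qquad\|u^\varepsilon-\bar u^\varepsilon\|\le C\sqrt\varepsilon\quad\text{if } n\ge2.$$

(2) *Let $n\ge2$. There are a smooth Hamiltonian $H$ as above, uniformly convex in $p$, and constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\bar H^\varepsilon:[0,1]\times Q\to R^1$ be any function which is integrable in $t$ and convex in $p$. Then the solutions $u_p^\varepsilon$ with terminal data $g_p$ satisfy*
$$\sup_{p\in Q,\ 0\le t\le1}\Big|u_p^\varepsilon(0,t)+\int_t^1\bar H^\varepsilon(\tau,p)\,d\tau\Big|\ge c\sqrt\varepsilon.$$

The expression in (2) is the error at $x=0$, because the homogeneous equation with terminal data $g_p$ has the solution $p\cdot x-\int_t^1\bar H^\varepsilon(\tau,p)\,d\tau$.

*Proof.* For (1) take $\bar H(t,\cdot)=h_{\lfloor t\rfloor}$ from Theorem 4.1. We have $g^\varepsilon\in\mathcal G$. By (4.4), $\bar u^\varepsilon$ is given by (6.2) with $\bar S$ in place of $S$. Hence
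$$\|u^\varepsilon-\bar u^\varepsilon\|\le\varepsilon\,\mathcal E(1/\varepsilon),$$
and Theorem 4.1 gives the two rates.

For (2) take the Hamiltonian of (5.1),
$$H(x,t,p)=\frac{|p|_2^2}{4A}-B(x,t)\cdot p-AW(x,t).$$
After rescaling, the homogeneous solutions satisfy (4.6) with $T=1/\varepsilon$ and the convex functions
$$h_i(p)=\varepsilon^{-1}\int_{\varepsilon i}^{\varepsilon(i+1)}\bar H^\varepsilon(\tau,p)\,d\tau.$$
This is the only property of a model used in Lemma 4.1(2) and in the proof of Theorem 5.1. The supremum in (2) is therefore at least $\varepsilon\cdot c\sqrt{1/\varepsilon}=c\sqrt\varepsilon$. □

By Remark 4.1, the rate $\varepsilon$ for $n=1$ is optimal as well.
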